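# SVRG with Long Steps Escapes Saddle Points at a Near-Optimal Rate in the High-Accuracy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast `SVRG` with random perturbations can find an $\epsilon$-second-order stationary point of an average of $n$ smooth, Hessian Lipschitz functions. The published guarantees for `SVRG` grow like $\epsilon^{-2}$. Faster finite-sum methods rely on momentum or accelerated linear solvers, together with a search for negative curvature.

We show that a change of step sizes is enough. With one long step at each snapshot, taken from an explicit predetermined sequence, perturbed `SVRG` needs $\tilde O(n^{3/4}\epsilon^{-7/4}+n\epsilon^{-3/2})$ evaluations of component gradients and values. For $\epsilon\lesssim 1/n$, this matches up to logarithmic factors a known lower bound for all randomized algorithms under average smoothness.

The main tool is a damped Chebyshev schedule that amplifies gradient errors by only a polylogarithmic factor, even when the errors are generated by the motion of the iterates.

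# Chapter 1. Introduction

## 1.1 Background

Many learning problems ask us to minimize a non-convex finite sum
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
A small gradient does not exclude a saddle point, so the usual target is an approximate second-order stationary point. Gradient descent reaches one in $\tilde O(\epsilon^{-2})$ iterations if it is occasionally perturbed at random [JGN+17].

Wang [Wan18] asked whether the same simple device works for `SVRG` [JZ13]. Assuming a concentration conjecture, that thesis outlines a bound of $\tilde O(n^{3/4}\epsilon^{-2})$ component gradients. It sets the first-order rate $n^{2/3}\epsilon^{-2}$ of [AZH16, RHS+16] as the goal, and locates the obstacle in the range where $\epsilon$ is small relative to $n$. Ge, Li, Wang and Wang [GLWW19] reached this goal up to an additive term $n\epsilon^{-3/2}$.

In that range, however, the best possible rate is now known to be $n^{3/4}\epsilon^{-7/4}$ under average smoothness [AAZB+17, Zho26]. We ask whether the remaining gap is the price of using only `SVRG` updates and random perturbations.

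## 1.2 Our Contributions

We show that there is no such price, apart from logarithms.

**Theorem 1.1 (Simplified Version of Theorem 3.1).** *Let every $f_i$ be $\ell$-smooth and $\rho$-Hessian Lipschitz, let $f(x_0)-\inf f\le\Delta$, and let $\epsilon\le\min\{\ell^2/(n\rho),(\rho\Delta^2)^{1/3}\}$. With high probability, perturbed `SVRG` with long steps (Algorithm 2) returns an $\epsilon$-second-order stationary point after*
$$\tilde O\!\left(\frac{n^{3/4}\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\right)$$
*evaluations of component gradients and values.*

The same bound holds under average smoothness, where it is optimal up to logarithmic factors (Corollary 3.2). The algorithm uses no momentum, regularization, Hessian-vector products or negative curvature search. As in [Wan18], function values decide which run is kept.

For $n=1$, the result says that perturbed gradient descent attains the accelerated rate $\tilde O(\epsilon^{-7/4})$ through its step sizes alone.

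## 1.3 Related Works

Table 1.1 compares the known bounds. The rate we obtain was first reached by FastCubic [AAZB+17]; see also [CDHS16, AZL17]. To our knowledge, it was not known for `SVRG`, or for any finite-sum method that handles saddle points only by perturbation. For $\epsilon\le1/n$ it improves on `SSRGD` by a factor $(n\epsilon)^{-1/4}$.

| Algorithm | Treatment of saddle points | Cost, up to logarithms |
|---|---|---|
| `PSVRG` [Wan18], conditional | perturbation | $n^{3/4}\epsilon^{-2}$ |
| Perturbed or Stabilized `SVRG` [GLWW19] | perturbation | $n^{2/3}\epsilon^{-2}+n\epsilon^{-3/2}$ |
| `SSRGD` [Li19] | perturbation | $n^{1/2}\epsilon^{-2}+n\epsilon^{-3/2}$ |
| `SPIDER` [FLLZ18] | curvature search | $n+n^{1/2}\epsilon^{-2}+\epsilon^{-5/2}$ |
| FastCubic [AAZB+17, Zho26] | cubic subproblems | $n^{3/4}\epsilon^{-7/4}+n\epsilon^{-3/2}$ |
| **`SVRG` with long steps** | **perturbation** | $n^{3/4}\epsilon^{-7/4}+n\epsilon^{-3/2}$ |

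*Table 1.1: Cost of finding an $\epsilon$-second-order stationary point.*

Chebyshev step sizes for quadratics are due to Young [You53]. Lebedev and Finogenov [LF71] found a stable recursive ordering of these steps. Agarwal, Goel and Zhang [AGZ21] bounded its amplification of errors by a polynomial in the condition number. A polynomial loss is too large here, so we use a related ordering and damp the steps. Long steps also accelerate gradient descent on general convex functions, with weaker exponents [AP23, Gri24].

We borrow four further ideas:

- The view of an `SVRG` epoch as one large gradient step comes from [AZ18], where epochs are accelerated by momentum.
- Geometric step decay is used to control the last iterate in [GKKN19].
- The two-point analysis of saddle points is from [JGN+17], adapted to `SVRG` in [Wan18, GLWW19].
- The principle that a run either improves or stays local is from [JNJ18].

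# Chapter 2. Preliminaries

## 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. For symmetric $H$, the matrix $|H|$ has the same eigenvectors and the absolute values of the eigenvalues. The ball of radius $r$ around $x$ is $\mathbb B_x(r)$.

The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides powers of the logarithm $\iota$ defined in (3.1), which includes $\log d$.

## 2.2 Definitions

A function is **$\ell$-smooth** if its gradient is $\ell$-Lipschitz, and **$\rho$-Hessian Lipschitz** if its Hessian is $\rho$-Lipschitz. Put $\gamma=\sqrt{\rho\epsilon}$.

**Definition 2.1.** A point $x$ is an **$\epsilon$-second-order stationary point** if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.

**Assumption 2.2.** The $f_i$ are twice continuously differentiable. Their average $f$ is $\ell$-smooth and $\rho$-Hessian Lipschitz, and $f(x_0)-\inf f\le\Delta$. The differences $\psi_i=f_i-f$ satisfy, for all $x,y$,
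$$\frac1n\sum_i\|\nabla\psi_i(x)-\nabla\psi_i(y)\|^2\le\sigma^2\|x-y\|^2,\tag{2.1}$$
$$\frac1n\sum_i\|\nabla^2\psi_i(x)-\nabla^2\psi_i(y)\|^2\le4n\rho^2\|x-y\|^2.\tag{2.2}$$

Condition (2.2) holds, with a factor $n$ to spare, if each $f_i$ is $\rho$-Hessian Lipschitz. The sum is **$L$-average smooth** if $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$. In that case, and in particular if each $f_i$ is $L$-smooth, we may take $\ell=\sigma=L$.

## 2.3 Algorithm: SVRG

An **epoch** of `SVRG` stores the current point as the snapshot $\tilde x$ and computes $\nabla f(\tilde x)$. Each step then draws $i$ uniformly and moves against
$$\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x)=\nabla f(x)+\xi,\qquad \xi=\nabla\psi_i(x)-\nabla\psi_i(\tilde x).\tag{2.3}$$
The variance term $\xi$ has mean zero and root mean square at most $\sigma\|x-\tilde x\|$. It vanishes at the first step of the epoch.

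We use the following result only to establish optimality.

**Theorem 2.3 ([Zho26, Theorem 4]).** *Let $\epsilon\le cL^2/(n\rho)$ and $\Delta\ge C\epsilon^{3/2}/\sqrt\rho$. Consider $L$-average smooth sums with $\rho$-Hessian Lipschitz components and initial gap at most $\Delta$, in sufficiently large dimension. Any randomized algorithm that finds an $\epsilon$-second-order stationary point of each such sum with probability $2/3$ needs a budget of $\Omega(n^{3/4}L^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4})$ queries. A query returns the value, the gradient and one Hessian-vector product of a component.*

# Chapter 3. Main Result

## 3.1 Our Algorithm

We change the `PSVRG` of [Wan18] in three ways.

1. The first step of an epoch, which has no variance, is long.
2. The remaining steps use one sample each and decay geometrically.
3. A super-epoch passes through increasing time scales and ends as soon as a test shows that $f$ has dropped enough. If this never happens, it is discarded.

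Given a failure probability $\delta\in(0,1)$, set
$$\iota=\left\lceil C_1\ln\!\left(\frac{2nd(\ell+\sigma)}{\gamma\delta}\Big(1+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)\right)\right\rceil,\qquad A=\iota^{C_0},\tag{3.1}$$
$$M=nA^5,\quad m=\lceil M\ln M\rceil,\quad R=A^{-5}\sqrt{\epsilon/\rho},\quad \mathscr F=\rho R^3,\quad r=\sqrt{\mathscr F/\ell}.$$
The absolute constant $C_0\ge3$ is fixed in Chapter 5. The absolute constant $C_1$ is then taken sufficiently large. The generic constants $c,C$ depend on neither.

The short steps are
$$\eta_k=\frac{10}M\Big(1-\frac1M\Big)^{k-1},\qquad 1\le k\le m.$$
For the long steps, put $h_0=0$. For $s\ge1$, write $s-1=\sum_{i\ge0}\mathsf b_i2^i$ in binary and set
$$U_s=\sum_{i\ge0}\mathsf b_i2^{-i-1},\qquad a_s=\frac1{\sin^2\!\big(\pi(U_s-\frac13)\big)},\qquad h_s=a_s^{\,1-1/\iota}.\tag{3.2}$$
The sequence $a_s$ begins approximately $1.3,\ 4,\ 14.9,\ 1.1,\ 2.7,\ 1.6,\ 58.7,\ 1.0$.

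**Algorithm 1** `Cycle`$(x,T)$

1. Let $K\in\{1,2,4,\dots\}$ be least such that $\tau:=T/K^2\le\min\{n/\ell,\sqrt n/\sigma\}$.
2. For $s=0,\dots,K$, run one epoch:
   - Set $\tilde x\leftarrow x$ and $g\leftarrow\nabla f(\tilde x)$.
   - Set $x\leftarrow x-\tau h_s\,g$.
   - For $k=1,\dots,m$, draw $i$ uniformly and set $x\leftarrow x-\tau\eta_k(\nabla f_i(x)-\nabla f_i(\tilde x)+g)$.
3. Return $x$.

**Algorithm 2** `PSVRG` with long steps

1. Set $x_{init}\leftarrow x_0$.
2. While $\|\nabla f(x_{init})\|^2\ge2\ell\mathscr F$, set $x_{init}\leftarrow x_{init}-\nabla f(x_{init})/\ell$.
3. Repeat the following **super-epoch** $\iota$ times:
   - Set $x\leftarrow x_{init}+\zeta$, with $\zeta$ uniform in $\mathbb B_0(r)$.
   - For each scale $T=1/\ell,\,4/\ell,\,16/\ell,\dots$ with $T\le2/\gamma$, repeat $\iota$ times:
     - Set $x\leftarrow$ `Cycle`$(x,T)$.
     - If $f(x)\le f(x_{init})-\mathscr F$, the super-epoch **succeeds**: set $x_{init}\leftarrow x$ and go to line 2.
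4. Among the end points of the last $\iota$ super-epochs, return one that lies in $\mathbb B_{x_{init}}(R)$ and has gradient norm at most $\epsilon$. If there is none, return $x_{init}$.

For large $C_1$, each of $\log_2K$, $\ln M$ and the number of scales is at most $\iota$. In particular, a super-epoch has at most $\iota^2$ cycles. We may also assume that $\iota$ exceeds any given absolute constant.

## 3.2 Convergence Rate of PSVRG with Long Steps

**Theorem 3.1 (Main Theorem).** *Suppose Assumption 2.2 holds and $0<\epsilon\le\ell^2/\rho$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-second-order stationary point. It always uses at most*
$$\tilde O\!\left(\Big(1+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)\Big(n+\frac{n^{1/2}\ell^{1/2}+n^{3/4}\sigma^{1/2}}{(\rho\epsilon)^{1/4}}\Big)\right)$$
*evaluations of component gradients and values.*

Take $\ell=\sigma=L$. When $\epsilon\le L^2/(n\rho)$, the term containing $n^{3/4}$ dominates the second factor. This gives Theorem 1.1 and the following corollary.

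**Corollary 3.2.** *On the class and parameter range of Theorem 2.3, Algorithm 2 is optimal among all randomized algorithms, up to a power of $\iota$.*

The exponent $7/4$ is out of reach with bounded step sizes and negligible perturbations. Suppose all $f_i$ equal a function of one variable with slope $2\epsilon$ on an interval of length of order $\Delta/\epsilon$. To cross that interval, the step sizes must sum to order $\Delta/\epsilon^2$.

The result has the following limits. For $\epsilon\gg L^2/(n\rho)$, recursive estimators are faster [FLLZ18, Zho26]. We do not claim optimality within the smaller class of individually smooth sums. Finally, the algorithm needs the problem constants, and our powers of $\iota$ are large and not optimized.

# Chapter 4. Proof of Main Theorem (Theorem 3.1)

## 4.1 Proof Intuition

Take $\sigma=\ell$ and ignore logarithms. Within distance $R$ of $x_{init}$, the function is nearly quadratic. The short steps of one epoch follow its gradient flow for time $\tau=\sqrt n/\ell$, which damps all eigendirections with curvature above $1/\tau$.

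On the remaining directions, $K$ Chebyshev steps cover time $\tau K^2$. To decrease $f$ by $\mathscr F$ we need time $1/\gamma$. The cost is therefore $nK=n^{3/4}\sqrt{\ell/\gamma}$.

The difficulty is stability. A long step magnifies earlier errors. It also moves far from the snapshot and creates new variance, which later long steps magnify again. Chapter 5 shows that this feedback converges. Here we state its conclusions and deduce the theorem.

## 4.2 Some Key Lemmas

Fix a cycle of scale $T$. Let $\alpha_0,\alpha_1,\dots$ be all its step sizes in order, and put $\Phi(\lambda)=\prod_j(1-\alpha_j\lambda)$.

### 4.2.1 A Cycle without Errors

**Lemma 4.1.**

- (a) $cT\le\sum_j\alpha_j\le CT$.
- (b) *For $0\le\lambda\le\ell$, we have $|\Phi(\lambda)|\le1-c\min\{1,T\lambda\}/\iota$.*
- (c) *For $-1/T\le\lambda\le\ell$, we have $(1+T|\lambda|)\,|\Phi(\lambda)|\le A$.*

Let $H$ be symmetric with spectrum in $[-1/T,\ell]$, and let $b\in\mathbb R^d$. Define
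$$B=I+T|H|,\qquad D=T\|B^{-1}b\|.$$
Run the cycle from $0$ with exact gradients on $q(y)=\langle b,y\rangle+\frac12\langle y,Hy\rangle$, and call the end point $\bar y$. Then $\nabla q(\bar y)=\Phi(H)b$.

In an eigendirection with eigenvalue $\lambda$, the coordinate of $\bar y$ is $-b_\lambda(1-\Phi(\lambda))/\lambda$. Its contribution to $q(\bar y)$ is $-b_\lambda^2(1-\Phi(\lambda)^2)/(2\lambda)$. By (a) and (b), with limits taken at $\lambda=0$,
$$\Big|\frac{1-\Phi(\lambda)}{\lambda}\Big|\le\frac{CT}{1+T|\lambda|},\qquad\frac{1-\Phi(\lambda)^2}{\lambda}\ge\frac{cT}{\iota(1+T|\lambda|)} .$$
Since $B^{-1}\succeq B^{-2}$, we obtain
$$\|\Phi(H)\|\le C,\qquad\|\bar y\|\le CD,\qquad q(\bar y)\le-\frac{cD^2}{\iota T}.\tag{4.1}$$

### 4.2.2 Upper Bounding the Error of a Cycle

**Lemma 4.2.** *With $H,b$ as above, let $y_0=0$ and*
$$y_{j+1}=y_j-\alpha_j(b+Hy_j+e_j+\xi_j).$$
*Suppose $e_j$ is determined by the past and $\|e_j\|\le\mu$. Suppose $\xi_j$ vanishes on long steps and, conditionally on the past, has mean zero and root mean square at most*
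$$\sigma\|y_j-\tilde y\|+\sqrt n\,\mu,$$
*where $\tilde y$ is the first point of the current epoch. Let $u=y_{end}-\bar y$. Then, with probability at least $1-\iota^{-3}$,*
$$\|Bu\|\le D/A+AT\mu,\qquad\max_j\|y_j\|\le A(D+T\mu).$$

## 4.3 Exploiting Large Gradient

Fix a super-epoch. Write $H=\nabla^2f(x_{init})$ and $\mathbb B=\mathbb B_{x_{init}}(R)$, and put
$$\nu=\max\{-\lambda_{\min}(H),\gamma/2\}\le\ell.$$
Call a cycle **admissible** if $T\nu\le1$. The admissible cycles come first, and the last admissible scale has $T\nu>1/4$. If $\nu=\gamma/2$, all cycles are admissible.

Call the super-epoch **stuck** if it does not succeed in an admissible cycle and all iterates of those cycles lie in $\mathbb B$.

**Lemma 4.3.** *For every fixed $\zeta\in\mathbb B_0(r)$, both of the following hold with probability at least $0.99$.*

1. *The super-epoch succeeds in an admissible cycle or is stuck.*
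2. *If it is stuck and $\nu=\gamma/2$, its end point has gradient norm at most $\epsilon$.*

*Proof.* Let $Q$ be the second-order Taylor polynomial of $f$ at $x_{init}$. Put $\mu=\rho R^2$ and $D_*=R/A^2$. On $\mathbb B$ we have $\|\nabla f-\nabla Q\|\le\mu$ and $|f-Q|\le\mathscr F$. From $\rho R=\gamma/A^5$ and $T\le2/\gamma$,
$$\gamma D_*^2=A\mathscr F,\qquad AT\mu\le2D_*/A^2,\qquad A^2T\mu^2\le2\mathscr F/A^3.\tag{4.2}$$

For an admissible cycle that starts at $x$, apply Lemma 4.2 conditionally on the past, with
$$y_j=x_j-x,\qquad b=\nabla Q(x),\qquad e_j=\nabla f(x_j)-\nabla Q(x_j),$$
and with $\xi_j$ from (2.3). From the first iterate outside $\mathbb B$ onward, replace $e_j$ and $\xi_j$ by zero. The modified process satisfies the hypotheses. If it stays in $\mathbb B$, it equals the true process.

With probability at least $1-1/\iota$, the conclusion of Lemma 4.2 holds in every admissible cycle that is run. Assume this event. We prove by induction that each such cycle has $D\le C_2D_*$, for an absolute constant $C_2$. For the first cycle, line 2 of Algorithm 2 gives
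$$D\le\|b\|/\ell\le(\sqrt{2\ell\mathscr F}+\ell r)/\ell\le3r\le D_*.$$

*The cycle stays in $\mathbb B$.* Suppose the claim holds up to the current cycle. By (4.2), each of these cycles has $\|Bu\|\le D_*$, so by (4.1) its net displacement is at most $CD_*$. The current cycle therefore starts within $r+C\iota^2D_*\le R/2$ of $x_{init}$. Its iterates stay within $CAD_*\le R/2$ of its start.

*The function value.* Let $x^+=x+\bar y+u$ be the end point. Then
$$Q(x^+)-Q(x)=q(\bar y)+\langle\Phi(H)b,u\rangle+\tfrac12\langle u,Hu\rangle\le-\frac{cD^2}{\iota T}+\frac{CD\|Bu\|+\|Bu\|^2}{T}.$$
Young's inequality, the bound $\|Bu\|\le D/A+AT\mu$ and $A\ge\iota^3$ give
$$Q(x^+)-Q(x)\le-\frac{cD^2}{\iota T}+C\iota A^2T\mu^2.$$
By (4.2), the last terms sum to at most $\mathscr F$ over all cycles. The perturbation raises $Q$ by at most $r\sqrt{2\ell\mathscr F}+\ell r^2/2\le2\mathscr F$. Hence
$$f(x^+)-f(x_{init})\le4\mathsc{F}-\frac{cD^2}{\iota T}.$$
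If $D>D_*$, the subtracted term is at least $cA\mathscr F/\iota\ge5\mathscr F$, and the super-epoch succeeds.

*The next cycle.* If the super-epoch does not succeed here, then $D\le D_*$. We have $\nabla Q(x^+)=\Phi(H)b+Hu$. The next scale is $T$ or $4T$, so the matrix $TB^{-1}$ grows by a factor of at most four. The next value of $D$ is thus at most $4(CD_*+\|u\|)\le4(C+1)D_*$, with $C$ from (4.1). This fixes $C_2$, closes the induction and proves statement 1.

For statement 2, the last cycle has $T>1/(2\gamma)$ and $D\le D_*$. Lemma 4.1(c) gives
$$\|\nabla f(x^+)\|\le\frac{AD+\|Bu\|}{T}+\mu\le2\gamma(A+1)D_*+\rho R^2\le\epsilon.\qquad\blacksquare$$

## 4.4 Exploiting Negative Curvature

**Lemma 4.4.** *If $\lambda_{\min}(H)<-\gamma/2$, the super-epoch succeeds with probability at least $1/3$.*

*Proof.* Let $v$ be a unit vector with $Hv=-\nu v$. Couple the run with a second run that uses the same sampled indices and the reflected perturbation $\zeta'=\zeta-2\langle\zeta,v\rangle v$. The two runs have the same distribution. For the analysis, continue both through all admissible cycles.

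A coordinate of a uniform point in the unit ball has density at most $\sqrt d$. With probability at least $0.98$, the initial difference $w^{(0)}=\zeta-\zeta'$ therefore satisfies
$$\|w^{(0)}\|\ge r/(50\sqrt d).\tag{4.3}$$
Fix such a $\zeta$. We show that the two runs are both stuck with probability at most $0.01$.

*One cycle.* Let $w_j=x_j-x_j'$, and let $w$ be its value at the start of an admissible cycle. Then $y_j=w_j-w$ follows the recursion of Lemma 4.2 with $b=Hw$, so $D\le\|w\|$. The errors are
$$e_j=\nabla f(x_j)-\nabla f(x_j')-Hw_j,$$
$$\xi_j=[\nabla\psi_i(x_j)-\nabla\psi_i(x_j')]-[\nabla\psi_i(\tilde x)-\nabla\psi_i(\tilde x')].$$
While both runs remain in $\mathbb B$, we have $\|e_j\|\le\rho R\|w_j\|$.

Put $\tilde w=\tilde x-\tilde x'$. Write each bracket in $\xi_j$ as an integral of $\nabla^2\psi_i$ along a segment, and compare with $\nabla^2\psi_i(x_{init})$. The main term is $\nabla^2\psi_i(x_{init})(w_j-\tilde w)$, whose root mean square is at most $\sigma\|y_j-\tilde y\|$ by (2.1). By (2.2) and Minkowski's inequality, the remainder has root mean square at most $2\sqrt n\,\rho R(\|w_j\|+\|\tilde w\|)$.

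Replace the errors by zero once either run leaves $\mathbb B$ or $\|y_j\|>2A\|w\|$. Lemma 4.2 then applies with
$$\mu=12A\rho R\|w\|,\qquad T\mu\le24\|w\|/A^4.$$
Its conclusion gives $\max_j\|y_j\|\le2A\|w\|$, so the second stopping condition is not triggered. If both runs stay in $\mathbb B$, the difference at the end of the cycle is therefore
$$w^+=\Phi(H)w+u,\qquad\|u\|\le2\|w\|/A.\tag{4.4}$$
The total failure probability of Lemma 4.2 over all cycles is at most $1/\iota\le0.01$.

*All cycles.* Suppose (4.4) holds throughout. By Lemma 4.1(b), $\|\Phi(H)\|=\Phi(-\nu)\ge1$. Let $\Gamma_p$ be the product of these numbers over the first $p\le\iota^2$ cycles, and let $w^{(p)}$ be the difference after them. Then
$$\|w^{(p)}\|\le(1+2/A)^p\,\Gamma_p\|w^{(0)}\|\le2\Gamma_p\|w^{(0)}\|.$$
Since $w^{(0)}$ is parallel to $v$, it follows that
$$|\langle v,w^{(p)}\rangle|\ge(1-4p/A)\,\Gamma_p\|w^{(0)}\|\ge\tfrac12\Gamma_p\|w^{(0)}\|.$$
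At the last admissible scale, Lemma 4.1(a) gives $\Phi(-\nu)\ge1+c$. This scale is used $\iota$ times. By (4.3), the final difference is at least $(1+c)^\iota r/(100\sqrt d)$. Since $R/r=\sqrt{A^5\ell/\gamma}$, this exceeds $2R$ for large $C_1$. So the two runs cannot both lie in $\mathbb B$.

Now apply Lemma 4.3 to each run. The probability that neither succeeds is at most $0.02+0.01+2(0.01)=0.05$. By symmetry, each succeeds with probability at least $0.95/2$. $\blacksquare$

## 4.5 Proof of Theorem 3.1

Every change of $x_{init}$, in line 2 or line 3, lowers $f$ by at least $\mathscr F$. Hence $x_{init}$ takes at most
$$1+\Delta/\mathscr F=1+A^{15}\Delta\sqrt\rho\,\epsilon^{-3/2}$$
values. Each value is followed by at most $\iota^3$ cycles. A cycle and its test cost $O(K(n+m))=\tilde O(nK)$ evaluations, and
$$K\le1+2\sqrt{\frac2\gamma\max\Big\{\frac\ell n,\frac\sigma{\sqrt n}\Big\}}.$$
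This proves the cost bound.

For correctness, condition on a value of $x_{init}$ with which line 3 is entered.

- If $\lambda_{\min}(H)<-\gamma/2$, Lemma 4.4 shows that line 4 is reached from this value with probability at most $(2/3)^\iota$.
- Otherwise, every point of $\mathbb B$ has smallest Hessian eigenvalue at least $-\gamma/2-\rho R\ge-\gamma$. Any point that passes the test in line 4 is then a correct output. By Lemma 4.3, the probability of reaching line 4 with no such point is at most $0.01^\iota$.

The total failure probability is at most $(1+\Delta/\mathscr F)(2/3)^\iota$, which is at most $\delta$ for large $C_1$. $\blacksquare$

# Chapter 5. Stability of the Long Steps

It remains to prove Lemmas 4.1 and 4.2. Divide the step sizes by $\tau$, and multiply $H,b,e_j,\xi_j,\mu,\ell,\sigma$ by $\tau$. This leaves $B$, $D$ and $T\mu$ unchanged. We may therefore assume
$$\tau=1,\qquad T=K^2,\qquad\ell\le n,\qquad\sigma\le\sqrt n.$$

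The short steps satisfy $\eta_k\ell\le1$ and $9\le\sum_k\eta_k\le10$. Thus $E(\lambda)=\prod_k(1-\eta_k\lambda)$ satisfies
$$0\le E(\lambda)\le\exp(-9\lambda)\ \text{ on }[0,\ell],\qquad(1+|\lambda|)E(\lambda)\le C\ \text{ on }[-1,\ell].\tag{5.1}$$

## 5.1 Spacing of the Long Steps

For every power of two $S$, the number $1/3$ is at distance at least $1/(3S)$ from all multiples of $1/S$. Also, $|\sin\pi x|\ge2\operatorname{dist}(x,\mathbb Z)$. Together with $K\le2^\iota$, these facts give
$$1\le a_s\le9K^2/4,\qquad \max\{1,a_s/6\}\le h_s\le a_s\qquad(1\le s\le K).\tag{5.2}$$
For the analysis only, define two boundary values $a_0=a_{K+1}=3K^2$.

**Lemma 5.1.**

- (a) *For $0\le s<t\le K+1$, we have $\min\{a_s,a_t\}\le144(t-s)^2$.*
- (b) *If $S$ is a power of two, any $S$ consecutive indices in $[1,K]$ include one with $a_s\ge S^2/\pi^2$.*
- (c) *For $0\le p\le K+1$ and $N\ge1$, the values $a_s\le a_p$ with $0<|s-p|\le N$ sum to at most $CN^2$.*

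*Proof.* (a) First let $1\le s<t\le K$, and let $2^i$ be the largest power of two dividing $t-s$. Then $U_s$ and $U_t$ lie in different dyadic intervals of length $2^{-i-1}$. One of them is at distance at least $2^{-i-1}/3$ from $1/3$ modulo one. Its value of $a$ is at most $9\cdot4^i$.

Next let $s=0$ and $t\le K$. If $S$ is the least power of two with $S\ge t$, then $U_t$ is a multiple of $1/S$. Hence $a_t\le9S^2/4\le9t^2$.

Now let $s\ge1$ and $t=K+1$, and let $S$ be the least power of two with $S\ge t-s$. The leading $\log_2(K/S)$ bits of $s-1$ equal one, so $U_s+1/K$ is a multiple of $1/S$. The distance from $U_s$ to $1/3$ modulo one is at least
$$\max\Big\{\frac1{3S}-\frac1K,\ \frac1{3K}\Big\}\ge\frac1{12S}.$$
Hence $a_s\le36S^2\le144(t-s)^2$. The case $(s,t)=(0,K+1)$ is immediate.

(b) Over $S$ consecutive indices, $U_s$ visits every dyadic interval of length $1/S$, including the one that contains $1/3$.

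(c) By (a), all the values in question are at most $144N^2$. Those in $[4^i,4^{i+1})$ have indices at least $2^i/12$ apart, so there are at most $CN/2^i$ of them. Now sum $CN2^i$ over $2^i\le12N$. $\blacksquare$

## 5.2 Products over Consecutive Epochs

For an interval $I\subseteq[1,K]$ of integers, let $a_I=\max_{s\in I}a_s$, with $a_\emptyset=0$. Let $P_I(z)=\prod_{s\in I}|1-a_sz|$.

**Lemma 5.2.** *For $z\in[0,1]$ and $N=|I|$,*
$$P_I(z)\le C(1+N^2z)^C(1+a_Iz),\qquad P_{[1,K]}(z)\le1.$$

*Proof.* A **block** is an interval $\{pS+1,\dots,(p+1)S\}$ with $S$ a power of two. On a block, the numbers $U_s-1/3$ are $\varphi+k/S$ modulo one, for $0\le k<S$, where we choose $|\varphi|\le1/(2S)$. Write $z=\sin^2\pi x$. The identities
$$\sin^2\pi\varphi-\sin^2\pi x=\sin\pi(\varphi+x)\,\sin\pi(\varphi-x),\qquad\prod_{k=0}^{S-1}|2\sin\pi(\varphi+k/S)|=|2\sin\pi S\varphi|$$
give
$$P_I(z)=\left|1-\frac{\sin^2\pi Sx}{\sin^2\pi S\varphi}\right|.$$
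For $I=[1,K]$ the denominator is $3/4$, which proves the second claim. For any block,
$$\sin^2\pi Sx\le\min\{S^2z,1\},\qquad\sin^2\pi S\varphi\ge4S^2\varphi^2\ge\frac{4S^2}{\pi^2a_I}.$$
Therefore
$$P_I(z)\le1+3a_I\min\{z,S^{-2}\}.\tag{5.3}$$

Call an interval **anchored** if it is an initial or final segment of a block, possibly empty. Let $\Psi(N)$ be the maximum of $P_I(z)/(1+a_Iz)$ over anchored intervals of length at most $N$.

If $N^2z\le1$, separate the factor with the largest $a_s$ and bound the others by Lemma 5.1(c). This gives $\Psi(N)\le\exp(CN^2z)\le C$.

An anchored interval $I$ of length $N$ is the union of a block $I_1$ of length $S>N/2$ and an anchored interval $I_2$ of length less than $N/2$. By Lemma 5.1(a), $a_{I_1}a_{I_2}\le CS^2a_I$. Hence
$$(1+3a_{I_1}\min\{z,S^{-2}\})(1+a_{I_2}z)\le C(1+a_Iz).$$
With (5.3), this shows that $\Psi(N)\le C\Psi(N/2)$. Iterating until $N^2z\le1$ gives $\Psi(N)\le C(1+N^2z)^C$.

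Finally, split a general interval at the middle of the smallest block containing it. Both parts are anchored, and the smaller of their two maxima is at most $144N^2$. $\blacksquare$

We now use the damping exponent $\beta=1-1/\iota$ in (3.2). By concavity,
$$|1-x^\beta|\le|1-x|\ \ (0\le x\le1),\qquad|1-x^\beta|\le\beta\,|1-x|\ \ (x\ge1).\tag{5.4}$$
For $0\le s<t\le K+1$, let $I=\{s+1,\dots,t-1\}$ and define
$$\Phi_{s,t}(\lambda)=\prod_{p\in I}\big[(1-h_p\lambda)E(\lambda)\big],\qquad\kappa(s,t)=\frac1{(t-s)^2}+\frac{a_I}{(t-s)^4}.$$

**Lemma 5.3.** *For $-K^{-2}\le\lambda\le\ell$,*
$$\frac{|\lambda|+K^{-2}}{1+|\lambda|}\,|\Phi_{s,t}(\lambda)|\le\iota^C\kappa(s,t).$$

*Proof.* Let $N=t-s-1$. The case $N=0$ is immediate, so let $N\ge1$.

*Case $|\lambda|\le K^{-2}$.* Lemma 5.1(c) with $p=0$ gives $a_1+\dots+a_K\le CK^2$. Hence $|\Phi_{s,t}(\lambda)|\le C$. The prefactor is at most $2K^{-2}\le8/(t-s)^2$.

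*Case $K^{-2}\le\lambda\le1$.* Put $z=\lambda^{1/\beta}$. Then $\lambda/16\le z\le\lambda$ and $h_p\lambda=(a_pz)^\beta$. By Lemma 5.1(b), at least $N\sqrt z/(2\pi)-1$ indices $p\in I$ have $a_pz\ge1$. Writing $X=(t-s)\sqrt z$, we obtain from (5.4) and Lemma 5.2
$$|\Phi_{s,t}(\lambda)|\le C(1+X)^C\exp\Big(-\frac X{2\pi\iota}\Big)(1+a_Iz).$$
The prefactor is at most $32z$. Substitute $z=X^2/(t-s)^2$. The claim follows because any fixed power of $1+X$, multiplied by $\exp(-X/(2\pi\iota))$, is at most $\iota^C$.

*Case $\lambda\ge1$.* By Lemma 5.1(a) and the pigeonhole principle, the $(k+1)$-th largest $a_p$ in $I$ is at most $144N^2/k^2$. Thus
$$\prod_{p\in I}a_p\le a_I\,144^N(N^N/N!)^2\le a_I\exp(7N).$$
Also, $|1-h_p\lambda|E(\lambda)\le a_p\lambda\exp(-9\lambda)\le a_p\exp(-9)$. Therefore
$$|\Phi_{s,t}(\lambda)|\le a_I\exp(-2N).\tag{5.5}$$
The prefactor is at most one, which finishes the proof. $\blacksquare$

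**Proof of Lemma 4.1.** We have $\Phi=E\,\Phi_{0,K+1}$. The step sizes sum to at most $CK^2$. By Lemma 5.1(b) and (5.2), the largest long step $h_{\max}$ is at least $cK^2$. This proves (a).

For (b), there are three ranges.

- If $0\le h_{\max}\lambda\le1$, all factors lie in $[0,1]$, so $0\le\Phi(\lambda)\le1-h_{\max}\lambda$.
- If $1/h_{\max}\le\lambda\le1$, then (5.4) gives $|\Phi(\lambda)|\le\beta P_{[1,K]}(\lambda^{1/\beta})\le1-1/\iota$.
- If $\lambda\ge1$, then (5.5) gives $|\Phi(\lambda)|\le\frac94K^2\exp(-2K)<\frac12$.

Part (c) follows from Lemma 5.3, (5.1) and $\kappa(0,K+1)\le C/K^2$, once $C_0$ is large enough. $\blacksquare$

## 5.3 Bounding the Feedback

An error can pass through any increasing chain of epochs, being magnified in each. The next lemma sums over all such chains.

**Lemma 5.4.** *Let $\vartheta=c/\iota$ with $c$ small enough, and define*
$$W_t=\frac{K^2}{t^2}+\vartheta\sum_{s=1}^{t-1}\frac{a_sW_s}{(t-s)^2},\qquad1\le t\le K+1.$$
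*Then $W_{K+1}\le2$, and $W_t\ge1$ for $t\le K$. Moreover,*
$$\sum_{s=1}^Ka_sW_s\le\frac{2K^2}\vartheta,\qquad K^2\kappa(0,t)\le CW_t,\qquad\sum_{s=1}^{t-1}\kappa(s,t)\,a_sW_s\le\frac{2W_t}{\vartheta^2}.\tag{5.6}$$

*Proof.* Give a chain $s=p_0<p_1<\dots<p_k<p_{k+1}=t$, with $k\ge0$, the weight
$$\prod_{i=1}^k(\vartheta a_{p_i})\prod_{i=0}^k(p_{i+1}-p_i)^{-2}.$$
Let $Z(s,t)$ be the total weight of the chains whose interior points satisfy $a_{p_i}\le\min\{a_s,a_t\}$. The boundary values are maximal, so expanding the recursion gives $W_{K+1}=K^2Z(0,K+1)$.

We prove $Z(s,t)\le2/(t-s)^2$ by induction on $t-s$. Cut each chain with $k\ge1$ at its first interior point $p$ of largest $a_p$. Both pieces again satisfy the restriction. Hence
$$Z(s,t)\le\frac1{(t-s)^2}+\vartheta\sum_pa_pZ(s,p)Z(p,t),$$
where $s<p<t$ and $a_p\le\min\{a_s,a_t\}$. By the induction hypothesis,
$$Z(s,p)Z(p,t)\le\frac8{(t-s)^2}\Big(\frac1{(p-s)^2}+\frac1{(t-p)^2}\Big).$$
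Apply Lemma 5.1(c) around $s$ and around $t$, for dyadic values of $N$. It shows that $\sum_pa_p/(p-s)^2$ and $\sum_pa_p/(t-p)^2$ are both at most $C\iota$. Thus $Z(s,t)\le(1+C\iota\vartheta)/(t-s)^2$, which closes the induction. So $W_{K+1}\le2$.

The lower bound on $W_t$ is clear. The first bound in (5.6) follows from the definition of $W_{K+1}$. The second follows from $a_p\le144p^2$. For the third, note that
$$\kappa(s,t)\le\frac1{(t-s)^2}+\sum_{s<p<t}\frac{a_p}{(p-s)^2(t-p)^2},$$
and use twice the inequality $\sum_{1\le s<t}a_sW_s/(t-s)^2\le W_t/\vartheta$. $\blacksquare$

## 5.4 Proof of Lemma 4.2

Put $\theta=\sqrt{nm}/M$. Since $m\le2\iota M$, we have $\theta\le A^{-2}$. All second moments below are finite, by induction on the steps.

Let $\tilde y_s$ be the first point of epoch $s$, and let $\tilde y_{K+1}=y_{end}$. Define
$$D_0=D,\qquad D_s=a_s\|b+H\tilde y_s\|\quad(1\le s\le K),\qquad X_s=\|D_s\|_2+a_s\mu.$$

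**Step 1: the variance in one epoch.** Within epoch $s$, write $y_j-\tilde y_s=y_j'+y_j''$. Here $y''$ is the response of the linear recursion to $\xi$, and $y'$ is its response to $b+H\tilde y_s$ and $e$.

Products of the matrices $I-\eta_kH$ within an epoch have norm at most $\exp(10)$. The long step comes first, so
$$\max_j\|y_j'\|\le C(D_s+a_s\mu).\tag{5.7}$$
For $s=0$, this uses
$$\left|\frac{1-\prod_{i\le k}(1-\eta_i\lambda)}\lambda\right|\le\frac C{1+|\lambda|}\le\frac C{K^{-2}+|\lambda|}.$$

Let $\Xi_s$ be the maximum of $\|\xi_j\|_2$ over the epoch. By orthogonality of martingale differences, $\|y_j''\|_2\le C\Xi_s\sqrt m/M$. The variance hypothesis and $\sigma\le\sqrt n$ then give $\Xi_s\le C\sqrt nX_s+C\theta\,\Xi_s$. Hence
$$\Xi_s\le C\sqrt n\,X_s,\qquad\|y_j''\|_2\le C\theta X_s.\tag{5.8}$$

**Step 2: the error left by one epoch.** Let $\omega_s$ be the difference between $\tilde y_{s+1}$ and the result of an error-free epoch started at $\tilde y_s$. Put $E_k(\lambda)=\prod_{i>k}(1-\eta_i\lambda)$. Number the errors within the epoch, with $(0)$ for the long step. Then
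$$\omega_s=-h_sE(H)e_{(0)}-\sum_{k=1}^m\eta_kE_k(H)\big(e_{(k)}+\xi_{(k)}\big).$$
We claim that
$$\eta_k(1+|\lambda|)E_k(\lambda)\le C/M\qquad(-1\le\lambda\le\ell).\tag{5.9}$$
This is clear for $|\lambda|\le1$. For $\lambda\ge1$, the geometric decay gives $\sum_{i>k}\eta_i\ge(M-1)\eta_k-10/M$. Since $10\lambda/M\le1$, we get $E_k(\lambda)\le\exp(1-(M-1)\eta_k\lambda)$, and (5.9) follows.

Combining (5.1), (5.8) and (5.9), and using orthogonality again,
$$\|(I+|H|)\omega_s\|_2\le C\Big(h_s\mu+\frac mM\mu+\frac{\sqrt m}M\Xi_s\Big)\le C\big(\theta\|D_s\|_2+\iota a_s\mu\big).\tag{5.10}$$

**Step 3: accumulation over the cycle.** The deviation of $\tilde y_t$ from the error-free trajectory is
$$u_t=\sum_{s=0}^{t-1}\Phi_{s,t}(H)\,\omega_s.$$
Put $V_t=\|(|H|+K^{-2}I)u_t\|_2$. By Lemma 5.3 and (5.10),
$$V_t\le\iota^C\sum_{s=0}^{t-1}\kappa(s,t)\big(\theta\|D_s\|_2+a_s\mu\big).\tag{5.11}$$

For $s\ge1$, the error-free gradient at the start of epoch $s$ is $\Phi_{0,s}(H)E(H)b$. By Lemma 5.3, (5.1) and (5.6), its norm is at most $\iota^CW_sD/K^2$. Let $\Lambda=\max_{1\le t\le K+1}V_t/W_t$. Then
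$$\|D_s\|_2\le a_sW_s\big(\iota^CD/K^2+\Lambda\big)\qquad(1\le s\le K).\tag{5.12}$$

Insert (5.12) into (5.11). The term $s=0$ is handled by the second bound in (5.6), and the others by the third bound together with $W_s\ge1$. We obtain
$$\Lambda\le\iota^C\big(\theta D/K^2+\mu+\theta\Lambda\big).$$
Choose $C_0$ so that $\iota^C\theta\le1/2$. Then $\Lambda\le\iota^C(\theta D/K^2+\mu)$. Since $W_{K+1}\le2$,
$$\|Bu\|_2=K^2V_{K+1}\le\iota^C(\theta D+T\mu).\tag{5.13}$$
By (5.12) and the first bound in (5.6), we also have
$$\sum_{s=0}^KX_s\le\iota^C(D+T\mu).\tag{5.14}$$

**Step 4: all iterates.** By the triangle inequality,
$$\max_j\|y_j\|\le\sum_{s=0}^K\Big(\max_{j\text{ in epoch }s}\|y_j'\|+\|y''_{\text{end of epoch }s}\|\Big)+\max_j\|y_j''\|.$$
By (5.7) and (5.8), the sum has $L^2$ norm at most $C\sum_sX_s$.

For the last term, fix an epoch and recall that $\|I-\eta_kH\|\le1+\eta_k$. At short step $k$, the quantity $\|y''\|^2/\prod_{i\le k}(1+\eta_i)^2$ increases in conditional expectation by at most $\eta_k^2$ times the conditional second moment of $\xi_{(k)}$. Stop when $\|y''\|$ first exceeds a level $\Theta$. Optional stopping shows that this happens with probability at most
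$$C\,\Xi_s^2\sum_k\eta_k^2\big/\Theta^2\le CX_s^2/\Theta^2.$$
A union bound, Chebyshev's inequality and (5.14) now give
$$\Pr\Big[\max_j\|y_j\|>2\Theta\Big]\le\frac{\iota^C(D+T\mu)^2}{\Theta^2}.$$

Take $2\Theta=A(D+T\mu)$; the case $D+T\mu=0$ is trivial. Apply Chebyshev's inequality to (5.13) at the level $A(\theta D+T\mu)\le D/A+AT\mu$. The total failure probability is at most $\iota^C/A^2$, which is at most $\iota^{-3}$ for a sufficiently large absolute constant $C_0$. $\blacksquare$
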